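# One Root per Stage: the Computational Value of Hierarchy in Vision Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks coarsen an image in many stages, whereas vision transformers and MLP-Mixers cut it into patches once. We determine what the additional stages are worth to gradient descent. Our targets depend on $m\le\log d$ of the $d$ pixels, at unknown positions that have an $O(\log d)$-bit geometric description. With $L$ stages, the optimal cost of noisy gradient training is $d^{\Theta(m^{1/L})}$, uniformly in $m$, $L$ and $d$. The lower bound allows any depth, width, activation, loss and patch sizes. The upper bound is attained by an $L$-layer ReLU convolutional network with all layers trained. For $m=\log d$, it follows that $\Theta(\log\log d)$ stages are necessary and sufficient for polynomial cost. For every fixed $L$, we also give an explicit target that has polynomial cost with $L+1$ stages and superpolynomial cost with $L$. In particular, a three-layer convolutional network is superpolynomially faster on one target than every Mixer and every vision transformer with learned position embeddings.

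## 1 Introduction

An architecture tells a learning algorithm which inputs belong together. A multilayer perceptron (MLP) says nothing about this. A convolutional network (CNN) groups pixels into small blocks, groups these into larger blocks, and continues until one block remains. Vision transformers (ViTs) [10] and MLP-Mixers [24] lie in between: they form patches once and then treat all patches alike.

Does the pyramid achieve anything that one well-chosen patch size and enough depth cannot? The question has been studied extensively by experiment [14, 25, 29]. Expressivity does not answer it, since attention layers can express convolutions [7, 13]. An answer has to concern training.

The closest theoretical results compare CNNs with MLPs. Malach and Shalev-Shwartz [16] showed that a shallow CNN efficiently learns functions of $\log d$ consecutive bits, while an MLP can have gradients as small as $d^{-\Omega(\log d)}$. Abbe and Boix-Adserà [1] asked for a quantitative account of the limits of regular architectures, and characterized weak learning by MLPs. These results do not distinguish one round of patching from many. Indeed, one round suffices for the targets of [16].

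We formalize the question by counting *stages*. An MLP has one stage, a ViT or Mixer has two, and a CNN with $L$ non-overlapping convolutions has $L$. We then settle it for targets that depend on few pixels. Our contributions are as follows.

1. **The root law.** Suppose the target depends on $m$ pixels whose relative positions take $a\log d$ bits to describe, with $1\le a\le m\le\log d$. The optimal cost with $L$ stages is
$$d^{\,\Theta\left(a^{1-1/L}\,m^{1/L}\right)}.$$
2. **The number of stages.** For $a=1$ and $m=\log d$, polynomial cost is possible if and only if $L=\Omega(\log\log d)$. This remains true if the pixels may be regrouped arbitrarily.
3. **A strict hierarchy.** For each fixed $L$, one explicit function separates an $(L+1)$-layer CNN from all $L$-stage pyramids, however deep. The case $L=1$ is the separation of [16]. To our knowledge, every case $L\ge2$ is new.

Section 2 gives an example, and Section 3 defines the models. Section 4 states the results, and Section 5 interprets them. Related work and limitations are discussed in Sections 6 and 7. The proofs are in the appendices.

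## 2 Motivation and a Small Example

This section is informal. Take a row of $2^N$ pixels with values $\pm1$, where $N\gg m$, and consider two targets:

- $f_1$ is the product of $m$ adjacent pixels;
- $f_2$ is the product of $\sqrt m$ pixels placed $2^{N/\sqrt m}$ apart.

Listing the gaps describes either support in $O(N)$ bits.

Now choose patches of length $2^s$. At initialization, a patch model knows which pixels share a patch. It knows neither the order of the pixels within a patch nor the order of the patches. Thus $f_1$ looks like one of about $2^{ms}$ equally plausible targets. If $s\le N/\sqrt m$, the pixels of $f_2$ lie in different patches, and $f_2$ looks like one of about $2^{\sqrt m(N-s)}$ targets. For every $s$, one of these searches has size $2^{\Omega(\sqrt mN)}$.

A third stage resolves this conflict, but new hard targets then appear between the chosen scales. The root law describes the best way to place $L-1$ scales.

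## 3 Staged Models and Their Training

Logarithms are in base two. The pixel set is $\Omega=\{0,\dots,2^N-1\}^2$ with $N\ge1$, so $d=4^N$ and $\log d=2N$. Inputs are $x\in\{\pm1\}^\Omega$. We write $\chi_S(x)=\prod_{i\in S}x_i$. The letter $C$ denotes absolute constants.

### 3.1 Layouts

A **layout with $L$ stages** is a bijection
$$\pi=(\pi_1,\dots,\pi_L):\Omega\to[k_1]\times\dots\times[k_L].$$
We allow $k_l=1$, so layouts with fewer stages are included. The group $G_\pi=\prod_l\mathrm{Sym}(k_l)$ acts on pixels through $\pi$, and on inputs by $(gx)_{g(i)}=x_i$.

A **pyramid** is a layout given by nested rectangles. Choose integer scales $0=s_0\le\dots\le s_L=N$ and $0=s'_0\le\dots\le s'_L=N$. Then $\pi_l$ records binary digits $s_{l-1},\dots,s_l-1$ of the first coordinate and digits $s'_{l-1},\dots,s'_l-1$ of the second. The aligned $2^{s_l}\times2^{s'_l}$ rectangles are the level-$l$ nodes of a tree. Each has $k_l$ children, and the leaves are the pixels.

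A **model** is a family $h_\theta:\{\pm1\}^\Omega\to\mathbb R$, $\theta\in\mathbb R^P$, together with a random initialization $\theta_0$.

**Definition 1.** A model *has layout $\pi$* if for each $g\in G_\pi$ there is a permutation matrix $U_g$ such that $U_g\theta_0$ has the law of $\theta_0$ and
$$h_{U_g\theta}(gx)=h_\theta(x),\qquad \nabla h_{U_g\theta}(gx)=U_g\nabla h_\theta(x)\qquad\text{for all }\theta,x.$$

Gradients are taken in the parameters. The second identity follows from the first wherever $h$ is differentiable. In the examples below, backpropagation satisfies it everywhere.

### 3.2 Three Examples: MLPs, Patch Models and CNNs

**MLPs.** An MLP with i.i.d. first-layer weights has one stage. Here $U_g$ permutes the columns of the first weight matrix.

**Patch models.** A ViT with an i.i.d. patch embedding and i.i.d. learned position embeddings has a two-stage pyramid layout. The coordinate $\pi_1$ is the position within a patch, and $\pi_2$ is the patch. For $g=(g_1,g_2)$, the matrix $U_g$ permutes the columns of the patch embedding by $g_1$ and the position embeddings by $g_2$. The transformer blocks commute with permutations of the patch tokens. A Mixer also has two stages, with $g_2$ permuting its token-mixing parameters. The number of blocks plays no role.

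**CNNs.** Fix a pyramid and discard its stages with $k_l=1$, so that $2^L\le d$. Its *ReLU CNN* with $n$ channels sets $z_i=x_i$ at each pixel. At a level-$l$ node $v$ with children $w_1,\dots,w_{k_l}$, it computes
$$\zeta_v=\frac1{\sqrt2}\Big(1,\frac{z_{w_1}}{\sqrt{k_l}},\dots,\frac{z_{w_{k_l}}}{\sqrt{k_l}}\Big),\qquad z_v=\sqrt{\frac2n}\,\mathrm{ReLU}(W^l\zeta_v)\in\mathbb R^n. \tag{1}$$
This is a convolution with bias whose stride equals its filter size. The output is $h=\langle\alpha,z_{\rm root}\rangle$. The filters $W^l$ start with i.i.d. $\mathcal N(0,1)$ entries, and $\alpha$ starts at zero. Here $U_g$ permutes the filter positions of layer $l$ by $g_l$.

The layout is preserved if we insert pointwise layers, residual connections, layer normalization, or attention within the rectangles of the pyramid. A model with few stages can therefore be arbitrarily deep.

### 3.3 Gradient Training

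We use the noisy gradient model of [1, 2]. Given a target $f:\{\pm1\}^\Omega\to\{\pm1\}$, an input distribution $\mathcal D$ and a loss $\ell$, step $t<T$ observes
$$\gamma_t=\mathbb E_{x\sim\mathcal D}\big[\mathrm{clip}_R\,\nabla_\theta\,\ell(h_{\theta_t}(x),f(x))\big]+\tau\xi_t,\qquad \xi_t\sim\mathcal N(0,I_P).$$
Here $\mathrm{clip}_R$ is projection onto the Euclidean ball of radius $R$, and the $\xi_t$ are independent.

The next iterate may be any function of $(\theta_0,\gamma_0,\dots,\gamma_t)$ that commutes with the matrices $U_g$. Gradient descent, momentum, weight decay and Adam all qualify. The output is $\operatorname{sign}h_{\theta_t}$ for an index $t\le T$ that is fixed or drawn independently.

A **learner** consists of a model and all these choices. Its **error** is its misclassification probability, averaged over training. Its **budget** is
$$Q=\max\{d,\ P,\ T,\ R/\tau\}.$$
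The ratio $R/\tau$ measures the precision of the gradients.

## 4 Main Results

### 4.1 Spread and Tree Length

We use two measures of a set of pixels. The first does not depend on the architecture.

**Definition 2 (Spread).** For nonempty $S\subseteq\Omega$, let
$$\rho(S)=\min_{E}\sum_{\{i,j\}\in E}\log\big(2\|i-j\|_\infty\big),$$
where $E$ ranges over spanning trees on the vertex set $S$. For integers $1\le a\le m\le\log d$, call $S$ *admissible* if $|S|\le m$ and $\rho(S)\le a\log d$. The class $\mathcal P(m,a)$ consists of all $\pm1$-valued functions that depend only on the pixels of some admissible set.

Up to a constant factor, $\rho(S)$ is the number of bits used to describe $S$ by offsets along a tree. Any $a$ pixels form an admissible set, and so does any connected set of $m$ pixels. The class also contains clusters of clusters at intermediate scales. The learner is told neither the set nor the function.

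**Definition 3 (Tree length).** Fix a pyramid with all $k_l\ge2$. For an internal node $v$, let $k_v$ be its number of children, and let $c_v$ be the number of those that meet $S$. Set
$$\Lambda(S)=\sum_{v:\,c_v\ge1}c_v\log\frac{4k_v}{c_v}.$$

This is a weighted length of the subtree joining $S$ to the root. It is monotone in $S$, because $c\log(4k/c)$ increases on $(0,k]$. Xiao [28] showed that a length of this kind governs the eigenvalues of convolutional kernels, for bounded depth and degree. We need a version in which both may grow.

**Proposition 1.** Fix a pyramid, $\Lambda>0$ and $\varepsilon\in(0,1)$. Its ReLU CNN has a choice of width and training parameters, with budget at most $(2^\Lambda d/\varepsilon)^C$, for which the following holds. Under every input distribution, gradient descent on the hinge loss has error at most $\varepsilon$ on every target that depends only on a set $S$ with $\Lambda(S)\le\Lambda$.

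### 4.2 The Root Law

**Theorem 1 (Root law).** Let $1\le a\le m\le\log d$ and $L\ge1$ be integers, and put $r=(m/a)^{1/L}$.

**(a)** For each $\varepsilon\in(0,1)$, a ReLU CNN with at most $L$ convolutional layers learns all of $\mathcal P(m,a)$ to error $\varepsilon$, under every input distribution, with budget at most $(d^{ar}/\varepsilon)^C$.

**(b)** Suppose a learner has an $L$-stage pyramid layout, and has error at most $1/4$ on every $f\in\mathcal P(m,a)$ under uniform inputs. Then $Q\ge d^{ar/640}$.

**(c)** If the layout in (b) is an arbitrary $L$-stage layout, then $Q\ge d^{ar_*/60}$, where
$$r_*=\min\Big\{\frac ma,\ \frac{\log d}{\log 2m}\Big\}^{1/L}.$$

In words, the optimal exponent is a weighted geometric mean of the number of pixels $m$ and the description length $a$. The weight on $m$ is $1/L$. By (c), reordering or hashing the pixels changes the exponent by at most a constant factor when $m\log 2m\le a\log d$.

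**Corollary 1.** The class $\mathcal P(\log d,1)$ can be learned to error $1/4$ under uniform inputs, with budget $d^{O(1)}$ and $L=L(d)$ stages, if and only if $L=\Omega(\log\log d)$. This holds both for pyramids and for arbitrary layouts.

*Proof.* For these parameters, both $\log r$ and $\log r_*$ are $\Theta(\log\log d)/L$. ∎

### 4.3 The Gain from One More Stage

In Theorem 1 the hard target may depend on the patch sizes. The next theorem gives one target that is hard for all of them.

**Theorem 2 (Strict hierarchy).** Fix $L\ge1$. For all sufficiently large $d$, there is an explicit set $S$ of at most $\log d$ pixels with the following properties.

**(a)** A ReLU CNN with $L+1$ convolutional layers learns $\chi_S$ to error $\varepsilon$ with budget at most $(d^L/\varepsilon)^C$.

**(b)** Under uniform inputs, every learner with an $L$-stage pyramid layout has error on $\chi_S$ at least
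$$\frac12-Q^{3/2}\,d^{-(\log d)^{1/L}/64}.$$

The function $\chi_S$ depends only on $\sum_{i\in S}x_i$, so a single hidden layer of $O(\log d)$ ReLU units computes it exactly. The obstacle in (b) lies in training.

### 4.4 Remarks

1. The lower bounds do not assume a kernel regime. They use only $T$ and $R/\tau$, and they hold however far the weights move.

2. In the upper bounds, minibatches of polynomial size can replace population gradients. Their sampling error is absorbed in the noise term of Appendix A.3. The running time is then polynomial in the stated bound on the budget.

3. Proposition 1 extends to an OR of $J$ of its targets, at an extra cost $J^C$ (Appendix A.3). With the pyramid of Theorem 1(a), this covers the task of detecting whether a pattern occurs anywhere in the image.

## 5 Interpretation of the Main Results

For $a=1$, the optimal budgets of pyramids are as follows.

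| Stages | Examples | General $m$ | $m=\log d$ |
|---|---|---|---|
| $1$ | MLP, transformer on single pixels | $d^{\Theta(m)}$ | $d^{\Theta(\log d)}$ |
| $2$ | ViT, Mixer, two-layer CNN | $d^{\Theta(\sqrt m)}$ | $d^{\Theta(\sqrt{\log d})}$ |
| $L$ | $L$-layer CNN | $d^{\Theta(m^{1/L})}$ | $d^{\Theta((\log d)^{1/L})}$ |
| $\ge\log 2m$ | deep CNN | $d^{\Theta(1)}$ | $d^{\Theta(1)}$ |

In each row, the lower bound applies to every model with that many stages, and the network (1) attains the upper bound.

**Patch size.** The optimal two-stage network of Appendix B has patches of $d^{\Theta(1/\sqrt m)}$ pixels. If the patch size stays fixed as $d$ grows, inequality (4) of Appendix C, applied to the second stage, forces a budget of $d^{\Omega(m)}$. Fixed patches thus improve on an MLP by at most a constant factor in the exponent.

**Filter sizes.** With $L$ fixed and all filters of equal size, inequality (4) applied to the first stage forces $d^{\Omega(m/L)}$. The optimal pyramid uses small filters near the input and much larger ones near the output. Its scales $s_l$, which are the logarithms of the receptive field widths, grow geometrically.

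**Small filters throughout.** A CNN with $2\times2$ filters has $N$ stages. By Lemma 3 and Proposition 1, it learns $\mathcal P(m,a)$ with budget $d^{O(a)}$. The root law shows that $O(\log 2m)$ suitably placed stages give the same guarantee.

## 6 Additional Related Work

**Symmetry and lower bounds.** The use of a training algorithm's symmetries goes back to Ng [18]. Li, Zhang and Arora [15], Wang and Wu [27], and Lahoti et al. [12] used it to prove sample complexity gaps, of size polynomial in the dimension, among fully connected, locally connected and convolutional networks. Computational bounds from large families of orthogonal targets appear in [1, 2, 4, 16, 23]. Lemma 4 is a case of the argument of [1, 2], which we reprove for general losses and update rules. The new part of our lower bound is the proof that every layout gives some set of small spread a large orbit, with the optimal dependence on $L$.

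**Convolutional kernels.** Compositional kernels and their finite-width approximation were developed by Daniely, Frostig and Singer [9]. Their spectral and approximation properties are studied in [3, 5, 17, 28]. Lemma 1 is a one-sided, non-asymptotic analogue on the cube of the spanning-tree estimate of [28]. The passage from the kernel to gradient descent follows Daniely [8].

**Depth.** Ren et al. [20] prove that deep CNNs learn random hierarchy models. Algorithmic depth separations include [21, 22]. In those two works the shallower network fails because it cannot approximate the target. Our lower bounds place no limit on depth and concern targets that are easy to represent.

**Other connections.** Jelassi, Sander and Li [11] show that a simplified ViT can learn spatial structure on a particular data model. Geometric grids and exponents of the form $1/L$ also occur in batched bandits [19].

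## 7 Discussion and Conclusion

For targets that depend on few pixels, we have determined the value of each stage up to constants in the exponent. No fixed number of stages gives polynomial cost on $\mathcal P(\log d,1)$, and about $\log\log d$ stages do.

The results have three main limitations.

- Definition 1 excludes sinusoidal, rotary and relative position encodings, as well as shifted windows and overlapping convolutions, such as those in ConvMixer [25]. These give the model further geometric information.
- The lower bounds concern noisy gradients and parities on uniform inputs. On natural images, correlations between pixels may reveal the geometry.
- The constants are not optimized, and the upper bound uses a wide network that stays near its initialization. We make no numerical predictions for practical image sizes.

## Appendix A. Proof of Proposition 1

### A.1 An Eigenvalue Lemma

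Let
$$\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$
(In this appendix $\pi$ is the usual constant.) For a standard Gaussian vector $w$ and nonzero vectors $\zeta,\zeta'$, the formula of [6] reads
$$2\,\mathbb E\big[\mathrm{ReLU}\langle w,\zeta\rangle\;\mathrm{ReLU}\langle w,\zeta'\rangle\big]=\nu\,\kappa\big(\langle\zeta,\zeta'\rangle/\nu\big),\qquad \nu=\|\zeta\|\|\zeta'\|. \tag{2}$$
The function $\kappa:[-1,1]\to[0,1]$ is $1$-Lipschitz, and $\kappa(1)=1$.

Put $\psi(t)=\kappa((1+t)/2)$. Define kernels on the tree by
$$K_i(x,x')=x_ix'_i,\qquad K_v=\psi\Big(\frac1{k_v}\sum_{w\text{ child of }v}K_w\Big),\qquad K=K_{\rm root}.$$
Note that $K_v(x,x)=1$.

**Lemma 1.** We have $K(x,x')=\sum_A\lambda(A)\chi_A(x)\chi_A(x')$ with all $\lambda(A)\ge0$. If $S$ is nonempty and $A\subseteq S$, then $\lambda(A)\ge2^{-4\Lambda(S)}$.

*Proof.* Since $\kappa''(t)=1/(\pi\sqrt{1-t^2})$,
$$\kappa(t)=\frac1\pi+\frac t2+\frac1\pi\sum_{i\ge0}\binom{2i}{i}\frac{t^{2i+2}}{4^i(2i+1)(2i+2)}.$$
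The Taylor coefficients $\kappa_j$ of $\kappa$ are nonnegative and sum to one. Hence so are the Taylor coefficients $\psi_j$ of $\psi$.

For $j\ge1$, let $j'$ be the even element of $\{j,j+1\}$. The bound $\binom{2i}{i}\ge4^i/(2i+1)$ gives $\kappa_{j'}\ge1/(2\pi j^3)$. Using $j^3\le8^{j-1}$, we obtain
$$\psi_j\ge2^{-j'}\kappa_{j'}\ge\frac{2^{-j}}{4\pi j^3}\ge32^{-j}.$$

Because $\chi_A\chi_B=\chi_{A\triangle B}$, induction up the tree gives
$$K_v=\sum_{A\subseteq v}\lambda_v(A)\chi_A(x)\chi_A(x'),$$
with nonnegative coefficients that sum to one.

Suppose a nonempty $A\subseteq v$ meets exactly $c$ of the $k$ children of $v$. In the series for $K_v$, keep only the term of degree $c$. Within it, keep only the $c!$ products that use each of those children once. All discarded coefficients are nonnegative, so
$$\lambda_v(A)\ge\psi_c\,\frac{c!}{k^c}\prod_{w:\,w\cap A\ne\emptyset}\lambda_w(A\cap w).$$
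Since $c!\ge(c/4)^c$ and $c\le k$,
$$\psi_c\,\frac{c!}{k^c}\ge\Big(\frac c{128k}\Big)^c\ge\Big(\frac c{4k}\Big)^{4c}.$$
At a leaf, $\lambda_i(\{i\})=1$. Multiplying over the tree gives $\lambda(A)\ge2^{-4\Lambda(A)}\ge2^{-4\Lambda(S)}$.

For the empty set, $\lambda(\emptyset)\ge\psi_0\ge1/\pi$, while $\Lambda(S)\ge2$. ∎

### A.2 Finite Width

Write $z(x;W)$ for the root features. Let $W_0$ be the initial filters, and let $\|\cdot\|_F$ be the Euclidean norm of all filter entries together.

**Lemma 2.** Let $\delta\in(0,1)$. With probability at least $1-2d\,4^de^{-n\delta^2/(Cd^2)}-2Le^{-n/2}$, the following hold for all $x,x'$.

(i) $|\langle z(x;W_0),z(x';W_0)\rangle-K(x,x')|\le\delta$.

(ii) On the ball $\|W-W_0\|_F\le\sqrt n$, the map $W\mapsto z(x;W)$ is $\Gamma$-Lipschitz, where $\Gamma=d^4/\sqrt n$. Its backpropagation Jacobian has operator norm at most $\Gamma$.

*Proof.* (i) Let $e_l$ be the largest value of $|\langle z_v(x),z_v(x')\rangle-K_v(x,x')|$ over level-$l$ nodes and input pairs. Then $e_0=0$. Condition on the layers below $l$, and suppose $e_{l-1}\le1$.

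At a level-$l$ node $v$, let $\zeta,\zeta'$ be the vectors in (1) for $x,x'$. Put $\nu=\|\zeta\|\|\zeta'\|$ and $t=\frac12(1+k_l^{-1}\sum_wK_w(x,x'))$. Both $|\langle\zeta,\zeta'\rangle-t|$ and $|\nu-1|$ are at most $e_{l-1}/2$. Hence
$$\big|\nu\kappa(\langle\zeta,\zeta'\rangle/\nu)-\kappa(t)\big|\le|\langle\zeta,\zeta'\rangle-\nu t|+|\nu-1|\le\tfrac32e_{l-1}.$$

The inner product $\langle z_v(x),z_v(x')\rangle$ is an average of $n$ independent variables with mean (2). Their subexponential norms are bounded by an absolute constant. By Bernstein's inequality [26, Prop. 5.16], the average deviates by more than $\delta/d$ with probability at most $2e^{-n\delta^2/(Cd^2)}$.

Take a union bound over at most $d$ internal nodes and $4^d$ input pairs. Outside the resulting event, $e_l\le2e_{l-1}+\delta/d$ at every level. Thus $e_l\le2^l\delta/d\le\delta$.

(ii) An $n\times n'$ standard Gaussian matrix has operator norm at most $2\sqrt n+\sqrt{n'}$, except with probability $2e^{-n/2}$ [26, Cor. 5.35]. Here $n'\le2k_ln$ and $k_l\ge2$. So $\|W_0^l\|\le3\sqrt{k_ln}$, and $\|W^l\|\le4\sqrt{k_ln}$ throughout the ball.

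Let $A_l=\prod_{j\le l}6\sqrt{k_j}$. By (1), every level-$l$ feature vector has norm at most $A_l$. For $W,\widetilde W$ in the ball, let $\Delta_l$ be the largest distance between corresponding level-$l$ feature vectors. Then $\Delta_0=0$ and
$$\Delta_l\le6\sqrt{k_l}\,\Delta_{l-1}+\sqrt{2/n}\;A_{l-1}\|W^l-\widetilde W^l\|_F.$$
It follows that $\Delta_L\le A_L\sqrt{L/n}\,\|W-\widetilde W\|_F$. Since $2^L\le d$, we have $A_L\sqrt L=6^L\sqrt{dL}\le d^4$.

The Jacobian applied to a perturbation of $W$ obeys the same recursion, because the ReLU derivative lies in $[0,1]$. ∎

### A.3 Training All Layers

Let $f=\sum_{A\subseteq S}\hat f(A)\chi_A$ with $\Lambda(S)\le\Lambda$, and put $B=2^{4\Lambda}$. Define
$$\varphi=\sum_{A\subseteq S}\frac{\hat f(A)}{\lambda(A)}\chi_A.$$
With $x'$ uniform, Lemma 1 and Parseval's identity give
$$\mathbb E|\varphi(x')|\le B,\qquad f(x)\,\mathbb E\big[K(x,x')\varphi(x')\big]\ge1\quad\text{for every }x. \tag{3}$$

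The rest of the proof uses only (3). For Remark 3, the OR of $f_1,\dots,f_J$ is the sign of $\sum_jf_j+J-1$, which has absolute value at least one. So the function $\sum_j\varphi_j+(J-1)/\lambda(\emptyset)$ satisfies (3) with $2JB$ in place of $B$.

**Parameters.** Run $\theta_{t+1}=\theta_t-\eta\gamma_t$ on the hinge loss, and output a uniformly random iterate with $t<T$. Set
$$R=3,\quad \eta=\frac\varepsilon{20},\quad T=\Big\lceil\frac{160B^2}{\varepsilon^2}\Big\rceil,\quad D=4\eta T,\quad \delta=\frac{\varepsilon}{4(D+5B)}.$$
Choose $n\ge d^8D^2/\delta^2$ so that Lemma 2 fails with probability at most $\varepsilon/8$. A polynomial in $dB/\varepsilon$ suffices.

Set $\tau=\delta\sqrt{\varepsilon/(8TP)}$. By Markov's inequality and a union bound, $\|\tau\xi_t\|\le\delta$ for all $t<T$, except with probability $\varepsilon/8$. The budget is polynomial in $dB/\varepsilon$. We now work on the intersection of the two good events.

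**The features move little.** Clipping gives $\|\gamma_t\|\le4$, so $\|\theta_t-\theta_0\|\le D\le\sqrt n$. In particular $\|\alpha_t\|\le D$. By Lemma 2(ii),
$$\|z(x;W_t)-z(x;W_0)\|\le\Gamma D\le\delta,\qquad \|\nabla_Wh_{\theta_t}(x)\|\le\Gamma D\le\delta.$$
With Lemma 2(i), this gives $\|z(x;W_t)\|\le2$. Every loss gradient therefore has norm at most $3$, and clipping never changes it.

**A good readout exists.** Let $H_t(\alpha)$ be the expected hinge loss under $\mathcal D$ of the readout $\alpha$ on the features $z(\cdot\,;W_t)$. This function is convex. Set $\alpha^*=\mathbb E[\varphi(x')z(x';W_0)]$, so that $\|\alpha^*\|\le2B$. By (3), for every $x$,
$$f(x)\langle\alpha^*,z(x;W_t)\rangle\ge1-B\delta-2B\delta.$$
Hence $H_t(\alpha^*)\le3B\delta$.

**Gradient descent competes with it.** Let $\omega_t$ be the readout component of $\gamma_t$. It has norm at most $3$ and lies within $\delta$ of a subgradient of $H_t$ at $\alpha_t$. Thus
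$$H_t(\alpha_t)-H_t(\alpha^*)\le\langle\omega_t,\alpha_t-\alpha^*\rangle+\delta(D+2B).$$
Expanding the square in the update gives
$$\langle\omega_t,\alpha_t-\alpha^*\rangle\le\frac{\|\alpha_t-\alpha^*\|^2-\|\alpha_{t+1}-\alpha^*\|^2}{2\eta}+\frac{9\eta}2.$$
Summing over $t$ and using $\alpha_0=0$,
$$\frac1T\sum_{t<T}H_t(\alpha_t)\le\frac{2B^2}{\eta T}+\frac{9\eta}2+\delta(D+5B)\le\frac{3\varepsilon}4.$$
The hinge loss dominates the classification error, and the bad events have total probability at most $\varepsilon/4$. This proves Proposition 1. ∎

## Appendix B. Proof of the Upper Bound in Theorem 1

Let $q_s$ be the number of aligned squares of side $2^s$ that meet $S$. This sequence is nonincreasing.

**Lemma 3.** We have $\sum_{s=0}^{N-1}q_s\le4N+20\rho(S)$. For a pyramid of squares with strictly increasing scales,
$$\Lambda(S)\le4\sum_lq_{s_{l-1}}(s_l-s_{l-1}).$$

*Proof.* Take a spanning tree attaining $\rho(S)$, and write $|e|\ge1$ for the $\ell_\infty$-length of an edge. Fix $s$ and delete the edges longer than $2^s$.

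A remaining component of total length $F$ can be traversed by a walk of length $2F$. Group the visits of the walk by the integer part of the distance travelled divided by $2^s$. There are at most $1+2F/2^s$ groups. Each has diameter less than $2^s$, and so meets at most four aligned squares. Summing over components,
$$q_s\le4+4\sum_e\Big(\mathbf 1\{|e|>2^s\}+\frac{2|e|}{2^s}\mathbf 1\{|e|\le2^s\}\Big).$$
For a fixed edge, the first term sums over $s\ge0$ to at most $\log(2|e|)$. The second sums to at most $4\le4\log(2|e|)$. This proves the first claim.

For the second claim, the numbers $c_v$ at level $l$ sum to $q_{s_{l-1}}$. Also $\log(4k_l)=2+2(s_l-s_{l-1})\le4(s_l-s_{l-1})$. ∎

*Proof of Theorem 1(a).* Let $b=\lceil aN/m\rceil$ and $p=\lceil2r\rceil$, so that $2\le p\le3r$. Use squares with scales
$$s_0=0,\qquad s_l=\min\{N,\,bp^l\}\quad(l\ge1),$$
stopping when $N$ is reached. Since $bp^L\ge(aN/m)r^L=N$, there are at most $L$ stages.

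Let $S$ be admissible. Since $m\le2N$, the first stage satisfies
$$q_0s_1\le mbp\le(aN+m)p\le3paN.$$
For $l\ge2$, we have $s_l\le ps_{l-1}\le2p(s_{l-1}-s_{l-2})$. Monotonicity of $q_s$ then gives
$$q_{s_{l-1}}(s_l-s_{l-1})\le2p\sum_{s_{l-2}<s\le s_{l-1}}q_s.$$
These ranges of $s$ are disjoint and lie below $N$. By Lemma 3, $\sum_{s<N}q_s\le44aN$, and so
$$\Lambda(S)\le4(3+88)\,paN=O(ar\log d).$$
Proposition 1 completes the proof. ∎

## Appendix C. Proof of the Lower Bounds in Theorem 1

Inputs are uniform throughout this appendix.

### C.1 Orbits and Noisy Gradients

**Lemma 4** (after [1, 2]). Consider any learner with budget $Q$.

(i) Its average error on any $M$ distinct parities is at least $\frac12-Q^{3/2}/\sqrt M$.

(ii) If it has layout $\pi$, its error on $\chi_{gS}$ is the same for all $g\in G_\pi$. For each $l$, the orbit of $S$ contains at least $\binom{k_l}{|\pi_l(S)|}$ sets.

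*Proof.* (i) For a label $y\in\{\pm1\}$, write the clipped gradient as $V_\theta(x)+yF_\theta(x)$. Then $\|F_\theta(x)\|\le R$.

Let $\mathbb P_S$ be the law of $(\theta_0,\gamma_0,\dots,\gamma_{T-1})$ for the target $\chi_S$. Let $\mathbb P_*$ be the law obtained when $F_\theta$ is dropped. Given the past, the two laws of $\gamma_t$ are Gaussian with covariance $\tau^2I$. Their means differ by $\hat F_{\theta_t}(S)=\mathbb E[F_{\theta_t}\chi_S]$. The chain rule for relative entropy and Parseval's identity give
$$\sum_S\mathrm{KL}(\mathbb P_*\,\|\,\mathbb P_S)=\frac1{2\tau^2}\sum_{t<T}\mathbb E_*\sum_S\|\hat F_{\theta_t}(S)\|^2\le\frac{TR^2}{2\tau^2}.$$
By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_*$ and $\mathbb P_S$, averaged over the $M$ targets, is at most $R\sqrt T/(2\tau\sqrt M)$.

Under $\mathbb P_*$, the output does not depend on $S$. By Parseval and Cauchy–Schwarz, its average correlation with the targets is at most $1/\sqrt M$. The average error under the true laws is therefore at least
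$$\frac12-\frac{1+R\sqrt T/\tau}{2\sqrt M}\ge\frac12-\frac{Q^{3/2}}{\sqrt M}.$$

(ii) We have $\chi_{gS}(gx)=\chi_S(x)$, and $g$ preserves the uniform distribution. Run the learner on $\chi_{gS}$ with initialization $U_g\theta_0$ and noise $U_g\xi_t$, which have the correct laws. By Definition 1 and induction, its iterates are $U_g\theta_t$, where $\theta_t$ are the iterates for $\chi_S$. So the two errors agree.

Finally, every subset of $[k_l]$ of size $|\pi_l(S)|$ equals $\pi_l(gS)$ for some $g$. ∎

### C.2 A Constraint at Every Scale

Suppose the learner has error at most $1/4$ on all of $\mathcal P(m,a)$. Define $\beta$ and $u$ by
$$Q^5=2^{\beta aN},\qquad u=\frac{2aN}m\ge1.$$
Thus $Q=d^{\beta a/10}$.

By Lemma 4(i), the learner has error at most $1/4$ on at most $16Q^3\le Q^5$ parities. All sets of $a$ pixels are admissible. Their number is at least $(d/a)^a\ge2^{aN}$, since $a\le2N\le\sqrt d$. Hence $\beta\ge1$.

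For an integer $s\ge0$, put
$$\mu(s)=\Big\lceil\frac{2aN}{s+u}\Big\rceil\in[1,m].$$
An *$s$-chain* is a list of $\mu(s)$ distinct pixels in which consecutive pixels are at $\ell_\infty$-distance at most $2^s$.

**Lemma 5.** If $\pi_j$ is injective on some $s$-chain, then $\log k_j\le\log m+\beta(s+u)/2$.

*Proof.* Write $\mu=\mu(s)$. The chain has spread at most $(\mu-1)(s+1)\le2aN$, so it is admissible. By Lemma 4(ii), the learner succeeds on its whole orbit. Therefore
$$(k_j/\mu)^\mu\le\binom{k_j}{\mu}\le2^{\beta aN}.$$
Take logarithms and use $2aN/(s+u)\le\mu\le m$. ∎

### C.3 Pyramids

Fix a stage $l$ and let $s=s_{l-1}$. If $\mu(s)\le2^{s_l-s}$, the pixels $(i2^s,0)$ with $0\le i<\mu(s)$ form an $s$-chain on which $\pi_l$ is injective. Lemma 5 then applies, and $\log k_l\ge s_l-s$. Otherwise $s_l-s<\log m$. In both cases,
$$s_l-s_{l-1}\le\log m+\beta(s_{l-1}+u). \tag{4}$$

Set $y_l=s_l+u+(\log m)/\beta$. Then (4) gives $y_l\le(1+\beta)y_{l-1}\le2\beta y_{l-1}$. Since $y_L\ge N$,
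$$r^L=\frac{2N}u\le2(2\beta)^L\Big(1+\frac{\log m}{\beta u}\Big).$$

Next, $\log m\le\log(2N)=\log u+L\log r$. As $u\ge1$, this implies $(\log m)/u\le L(1+\log r)$. By Bernoulli's inequality,
$$1+\frac{\log m}{\beta u}\le\Big(1+\frac{1+\log r}\beta\Big)^L.$$
Taking $L$-th roots,
$$r\le4(\beta+1+\log r)\le8\beta+4\log r.$$

If $r\ge64$, then $4\log r\le r/2$, and so $r\le16\beta$. If $r<64$, then $r<64\beta$. In both cases $Q=d^{\beta a/10}\ge d^{ar/640}$. This proves Theorem 1(b). ∎

### C.4 Arbitrary Layouts

Order the stages so that $k_1\le\dots\le k_L$. Put $y_l=\sum_{j\le l}\log k_j$ and $w=u+2L\log m$. We claim that
$$\log k_l\le\beta(y_{l-1}+w)\qquad\text{for every }l. \tag{5}$$

This is clear if $k_l\le m$. Otherwise, take a square $Z\subseteq\Omega$ of side $2^s$, where
$$s=\min\Big\{N,\ \Big\lceil\frac{y_{l-1}+L\log m}2\Big\rceil\Big\}.$$
We show that $|\pi_j(Z)|\ge m$ for some $j\ge l$. If $s=N$, then $Z=\Omega$, and $j=l$ works. If $s<N$, injectivity of $\pi$ gives
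$$2^{y_{l-1}}m^L\le|Z|\le2^{y_{l-1}}\prod_{j\ge l}|\pi_j(Z)|,$$
so some factor is at least $m$.

Choose $\mu(s)\le m$ pixels of $Z$ with distinct values of $\pi_j$. They form an $s$-chain. By Lemma 5,
$$\log k_l\le\log k_j\le\log m+\frac\beta2\Big(\frac{y_{l-1}+L\log m}2+1+u\Big)\le\beta(y_{l-1}+w),$$
where the last step uses $\beta\ge1$ and $u\ge1$. This proves (5).

It follows that $y_l+w\le2\beta(y_{l-1}+w)$. Since $y_0=0$ and $y_L=2N$,
$$2N\le(2\beta)^Lw\le(2\beta)^L\cdot3L\max\{u,\log2m\}.$$
Now $2N/\max\{u,\log2m\}=r_*^L$ and $3L\le3^L$. Hence $r_*\le6\beta$, and $Q\ge d^{ar_*/60}$. This proves Theorem 1(c). ∎

## Appendix D. Proof of Theorem 2

**The target.** Let $p=\lfloor N^{1/L}\rfloor$. Take $N$ large enough that $p\ge4\log(2N)$ and $p^{L+1}\ge\frac12N^{1+1/L}$. Put $\sigma_0=0$ and $\sigma_j=p^j$ for $1\le j\le L$. For $0\le j<L$, define
$$m_j=p^{L-j},\qquad S_j=\{(i2^{\sigma_j},0):0\le i<m_j\},$$
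and let $S=\bigcup_{j<L}S_j$. We have
$$\sigma_{j+1}-\sigma_j\ge p^{j+1}/2>\log(2N)\ge\lceil\log m_j\rceil. \tag{6}$$
So the first coordinates in $S_j$ are below $2^{\sigma_{j+1}}\le2^N$. Also $|S|\le2p^L\le2N=\log d$.

**Proof of (b).** Consider any $L$-stage pyramid. It has $L-1$ intermediate scales $s_1,\dots,s_{L-1}$, so one of the $L$ open intervals $(\sigma_j,\sigma_{j+1})$ contains none of them. For this $j$, some stage $l$ satisfies
$$s_{l-1}\le\sigma_j<\sigma_{j+1}\le s_l.$$
Then $\pi_l$ is injective on $S_j$, so $m_j\le|\pi_l(S)|\le2N$. Also $\log k_l\ge p^{j+1}/2$ by (6). By Lemma 4(ii), the size $M$ of the orbit of $S$ satisfies
$$\log M\ge m_j\log\frac{k_l}{2N}\ge p^{L-j}\cdot\frac{p^{j+1}}4\ge\frac{(\log d)^{1+1/L}}{32}.$$
The error is constant on the orbit, so Lemma 4(i) gives (b).

**Proof of (a).** Use the pyramid with $L+1$ stages whose scales are
$$s_{j+1}=\sigma_j+\lceil\log m_j\rceil\quad(0\le j<L),\qquad s'_1=\dots=s'_L=0,\qquad s_{L+1}=s'_{L+1}=N.$$
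By (6), the scales $s_l$ increase strictly. The sets $S_0,\dots,S_{j-1}$ all lie in the level-$j$ rectangle that contains the origin. We bound the contribution of each stage to $\Lambda(S)$.

- *Stage 1.* Here $k_1\le2N$. The rectangle containing the origin contributes at most $2k_1\le4N$. At most $2p^{L-1}$ pixels of $S$ lie elsewhere, and each contributes at most $\log(8N)\le p$. The total is at most $6N$.
- *Stage $j+1$, for $1\le j<L$.* At most $\sum_{i=j}^{L-1}m_i\le2p^{L-j}$ nodes of level $j$ meet $S$. Each contributes at most $2+s_{j+1}\le2p^j$. The total is at most $4N$.
- *Stage $L+1$.* One child of the root meets $S$. It contributes at most $\log(4d)\le4N$.

Hence $\Lambda(S)\le10LN=5L\log d$, and Proposition 1 gives (a). ∎
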